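# General Proximal Incremental Aggregated Gradient Algorithms under Noise: Sharp Thresholds Set by the Delay Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** On nonconvex semi-algebraic problems, the iterates of the proximal incremental aggregated gradient (PIAG) algorithm are known to converge when the gradient errors are $O(k^{-\eta})$ with $\eta>1$. Asymptotic stationarity needs only $\eta>1/2$.

We show that, for unbiased noise, the true threshold depends on the delay schedule, through a statistic that we call the expected backlog. If the expected backlog changes $O(K^\rho)$ times in the first $K$ iterations, bounded iterates converge almost surely to a critical point whenever $\eta>(1+\rho)/2$. This exponent is sharp for every $\rho\in[0,1]$. For schedules driven by a finite irreducible Markov chain, the threshold is $1/2$ if the expected backlog is constant and $1$ otherwise. Cyclic order and random reshuffling have threshold $1$. A random look-back brings cyclic PIAG down to $1/2$ with no extra gradient evaluations per iteration.

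## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^n}\Big\{F(x)=f(x)+g(x)\Big\},\qquad f=\sum_{i=1}^m f_i,$$
with smooth $f_i$ and proximable $g$. None of these functions needs to be convex. Aggregated methods save work by reusing old component gradients, which in applications are also noisy. We ask how much noise such a method can bear before its iterates stop converging.

### 1.1 The general PIAG algorithm and its backlog

The general PIAG of Sun, Sun, Li and Liao [1], with a constant stepsize, is
$$x^{k+1}\in\operatorname{prox}_{\gamma g}(x^k-\gamma v^k),\qquad v^k=\sum_{i=1}^m\nabla f_i(x^{k-\tau_{i,k}})+e^k. \tag{1}$$
Here $e^k$ is the whole gradient error, $0\le\tau_{i,k}\le\tau$, and $x^k=x^0$ for $k<0$. Let $\mathcal G_k$ be the information available at the end of iteration $k$, so that $\tau_{i,k}$, $e^k$ and $x^{k+1}$ are $\mathcal G_k$-measurable. Define the *backlog* and the *expected backlog* by
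$$b_{i,k}=\#\{l\ge k:\ l-\tau_{i,l}\le k\},\qquad \beta_{i,k}=\mathbb E(b_{i,k}\mid\mathcal G_k).$$
Thus $b_{i,k}$ counts the iterations from $k$ on whose gradient of $f_i$ has not seen the move from $x^k$ to $x^{k+1}$. Let $S(K)$ be the number of $k\le K$ at which the vector $(\beta_{i,k})_i$ changes. The delays are *balanced* if it never changes.

Informally, over long stretches (1) behaves like a subgradient flow in the metric $I-\gamma\sum_i\beta_{i,k}\nabla^2f_i$. A fixed metric lets the noise cancel. A metric that keeps switching can turn zero-mean noise into drift along the critical set, as in a Brownian ratchet [15].

### 1.2 Literature review

*Deterministic results.* Aggregated gradients go back to [2], and rates for convex PIAG appear in [3, 4]. For nonconvex problems, convergence of the iterates is usually derived from the Kurdyka–Łojasiewicz inequality [5, 6]. The closest result is [1, Theorem 3 and Proposition 3], which requires $\|e^k\|=O(k^{-\eta})$ with $\eta>1$. Under square-summable noise, [1] obtains only asymptotic stationarity. Stratification methods have recently given convergence of subgradient sequences with steps of order $1/k$ [7, 8].

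*Stochastic results.* For SGD with steps $k^{-a}$, the iterates are known to converge for $a>3/4$ [9] and $a>2/3$ [10]. After a time change, the latter condition is again $\eta>1$. Dereich and Kassing [11] prove convergence of diffusions for $\eta>1$, and give a counterexample at $\eta=1$ whose drift is only comparable to a gradient. An argument that uses only descent and the Łojasiewicz inequality therefore stops at $\eta=1$.

*Borrowed ideas.* Our Lyapunov function is that of [1]. Lipschitz vector fields along which a function has bounded logarithmic derivative come from the theory of Lipschitz stratifications [12]. We construct them differently, from the selection theorem of [18]. Our dyadic summation is Young's [14]. Theorem 1 can be read as a nonconvex counterpart of the last-iterate argument of [13].

### 1.3 Relations with existing algorithms

E.1. *Noisy proximal gradient, or fixed latencies.* If $\tau_{i,k}\equiv\tau_i$, then $\beta_{i,k}=1+\tau_i$. These delays are balanced.

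E.2. *Independent delays.* If $\tau_{i,k}$ has a fixed law and is independent of $\mathcal G_{k-1}$, then $\beta_{i,k}=1+\mathbb E\tau_{i,k}$. These delays are balanced too.

E.3. *Cyclic PIAG and random reshuffling.* Here $b_{i,k}$ is the time until $f_i$ is next refreshed. For $m\ge2$ these delays are not balanced.

E.4. *Lazy aggregation.* The delays depend on the iterates. The bound $S(K)\le K$ always holds.

### 1.4 Contribution

**I. A descent inequality.** With balanced delays, the cost of noise over $N$ steps grows more slowly than any power of $N$. The classical estimate grows linearly.

**II. Sharp thresholds.** We prove convergence of the iterates, with rates, for $\eta>(1+\rho)/2$. We give matching counterexamples and classify all finite irreducible Markov schedules.

**III. A repaired algorithm.** A small change makes cyclic PIAG balanced.

| Schedule | Condition in [1] | Exact threshold for unbiased noise |
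|---|---|---|
| No delays, fixed delays, independent delays | $\eta>1$ | $1/2$ |
| Worst case with $S(K)=O(K^\rho)$ | $\eta>1$ | $(1+\rho)/2$ |
| Cyclic order, random reshuffling | $\eta>1$ | $1$ |
| Cyclic order with random look-back | $\eta>1$ | $1/2$ |

## 2 Preliminaries

Write $\Delta^k=x^{k+1}-x^k$. Let $\partial F$ be the limiting subdifferential and $\iota_C$ the indicator function of a set $C$. We assume the following throughout.

**(A1)** Each $\nabla f_i$ is $L_i$-Lipschitz, $L=\sum_iL_i$, $g$ is proper and lower semicontinuous, (1) is well defined, and $0<\gamma<\frac1{(2\tau+1)L}$.

**(A2)** The restriction of $F$ to each closed ball is definable in a polynomially bounded o-minimal structure on the real field.

Assumption (A2) holds if $F$ is semi-algebraic, and also if $f$ is real analytic and $g$ is semi-algebraic. Multiplying $f_i$, $g$ and $e^k$ by $\gamma$, we take $\gamma=1$ from now on.

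**Definition 1.** The noise is *unbiased of order $\eta$* if $\mathbb E(e^k\mid\mathcal G_{k-\tau-1})=0$ for $k>\tau$, and $\sup_k k^{\eta p}\,\mathbb E\|e^k\|^p<\infty$ for every $p\ge2$.

This covers bounded or Gaussian martingale differences of size $O(k^{-\eta})$. The lag $\tau+1$ allows an error to remain in the gradient table.

**Definition 2.** A *schedule* is an array of delays adapted to a filtration $(\mathcal S_k)$. A run of (1) *follows* it if $\mathcal S_k\subset\mathcal G_k$ and the future delays have the same conditional law given $\mathcal G_k$ as given $\mathcal S_k$. The *threshold* of the schedule is the infimum of the $\eta$ with this property: in every run that follows it and satisfies (A1) and (A2), with unbiased noise of order $\eta$, the iterates converge almost surely on the event that they are bounded.

We use four known facts.

**Fact 1** (see [16]). Definable sets admit definable choice, and the members of a definable family have a bounded number of connected components. A definable function of one variable is piecewise $C^1$ and monotone, and it grows at most polynomially. Definable sets have finite partitions into $C^1$ cells. A cell of $\mathbb R^{n+1}$ is either the graph of a $C^1$ function over a cell of $\mathbb R^n$ or a band over such a cell. The power functions $y^r$ on $(0,\infty)$ are definable in a polynomially bounded structure.

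**Fact 2** (a consequence of the projection formula in [17]). Let $F$ be lower semicontinuous and definable. If $x(t)$ and $s(t)\in\partial F(x(t))$ are definable curves, then $\frac{d}{dt}F(x(t))=\langle s(t),\dot x(t)\rangle$ for all but finitely many $t$.

**Fact 3** ([18, Theorem 1.2]). Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a pseudometric space. If every set of at most $2^n$ points has an $M$-Lipschitz selection, then the whole space has a $C_nM$-Lipschitz selection.

**Fact 4** (definability of types over $\mathbb R$ [19]). Let $A\subset\mathbb R^p\times\mathbb R^{p'}$ be definable, let $a_1,a_2,\ldots\in\mathbb R^p$, and let $\mathcal U$ be an ultrafilter on $\mathbb N$. Then $\{b:\{r:(a_r,b)\in A\}\in\mathcal U\}$ is definable.

## 3 Convergence analysis

Fix $L'>L$ with $(2\tau+1)L'<1$, and set
$$H_k=F(x^k)+\frac{L'}2\sum_{d=k-\tau}^{k-1}(d-k+\tau+1)\|\Delta^d\|^2,\qquad s^{k+1}=\nabla f(x^{k+1})-v^k-\Delta^k.$$
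The optimality condition of the proximal step gives $s^{k+1}\in\partial F(x^{k+1})$.

### 3.1 The expected backlog is constant

**Definition 3.** Let $\Lambda,B\ge1$ and $\varepsilon>0$. For a finite sequence $(x^k,s^k,H_k)$ with $s^k\in\partial F(x^k)$ and $H_k\in\mathbb R$, put
$$V_{kj}=H_k-H_j+(j-k)\varepsilon,\qquad Z_{kj}=\sum_{l=k}^{j-1}s^{l+1}\qquad(k<j).$$
The sequence is a *$(\Lambda,B,\varepsilon)$-path* if, for some $\Lambda$-Lipschitz and $\Lambda^{-1}$-strongly monotone map $\Phi$ and all $k<j$,
$$\|x^{k+1}-x^k\|^2+\|s^{k+1}\|^2+|F(x^{k+1})-H_{k+1}|\le\Lambda V_{k,k+1},\tag{P1}$$
$$\|Z_{kj}+\Phi(x^j)-\Phi(x^k)\|^2\le BV_{kj}.\tag{P2}$$

**Lemma 1.** Let the noise be unbiased of order $\eta$, and let $0<\eta'<\eta$. There are constants $\Lambda,C$ such that the following holds for all large $K$, almost surely on the event that $(x^k)$ is bounded. If $K\le k_0<k_1\le2K$ and $(\beta_{i,k})_i$ is constant for $k_0\le k<k_1$, then $(x^k,s^k,H_k)_{k_0\le k\le k_1}$ is a $(\Lambda,\,C\log K,\,CK^{-2\eta'})$-path.

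**Theorem 1.** Let $F$ be lower semicontinuous and definable in a polynomially bounded o-minimal structure. For every $\Lambda\ge1$ and $\delta\in(0,1)$ there is $C\ge1$ such that every $(\Lambda,B,\varepsilon)$-path satisfies
$$D_{kj}:=H_j-H_k+\frac{\|x^j-x^k\|^2}{2\Lambda(j-k)}\le CB\varepsilon\,(j-k)^\delta\qquad(k<j).$$

Summing (P1) gives only $D_{kj}\le\varepsilon(j-k)$. The exponent $\delta$ can be arbitrarily small, whatever the Łojasiewicz exponent of $F$.

### 3.2 The expected backlog changes

**Theorem 2.** Let the noise be unbiased of order $\eta$, and suppose that $S(K)=O(K^\rho)$ almost surely, with $\rho\in[0,1]$. The following hold almost surely on the event that $(x^k)$ is bounded.

(a) If $\eta>\rho/2$, there are $F^*$ and $\nu>0$, possibly random, such that
$$|F(x^k)-F^*|=O(k^{-\lambda})\quad\text{for every }\lambda<\min\{2\eta-\rho,\ 1+\nu\}.$$

(b) If $\eta>(1+\rho)/2$, then $x^k$ converges to a point $x^*$ with $0\in\partial F(x^*)$. Moreover, $\|x^k-x^*\|=O(k^{-(\lambda-1)/2})$ for the same $\lambda$.

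The delays in Theorem 2 may depend on the iterates.

## 4 Sharpness of the thresholds

### 4.1 Counterexamples

No schedule has threshold below $1/2$. Take $f_i=0$, $g=\iota_{[-1,1]}$ and $e^k=\xi_k/\sqrt{k+1}$, with independent fair signs $\xi_k$. The partial sums of the noise are almost surely unbounded in both directions, so $x^k$ hits both endpoints infinitely often. By Theorem 2, every threshold therefore lies in $[1/2,1]$.

**Theorem 3.** Given a schedule and a component $i$, put $d_k=\mathbb E(b_{i,k}-b_{i,k+1}\mid\mathcal S_k)$. Suppose that, for some constant $d_*>0$,
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}|d_k|\ge d_*\quad\text{almost surely}.$$
Then, for every value of $\gamma L$ allowed by (A1), there are a semi-algebraic problem on $\mathbb R^2$ and unbiased noise with $\|e^k\|=O(1/k)$ whose iterates are bounded and almost surely do not converge. The components are quadratic, and both $g$ and $F$ are convex.

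**Theorem 4.** For each $\rho\in(0,1)$ there is a deterministic schedule with $m=2$, $\tau=1$ and $S(K)=O(K^\rho)$ whose threshold equals $(1+\rho)/2$. Convergence can fail at this exponent, with independent symmetric noise.

### 4.2 Markov schedules

A schedule is *Markov* if $\tau_{i,k}$ is a fixed function of the state $\vartheta_k$ of a finite irreducible Markov chain, which may be periodic, and $(\mathcal S_k)$ is the filtration of the chain. Examples E.1–E.3 are of this kind.

**Theorem 5.** A Markov schedule has threshold $1/2$ if it is balanced, and threshold $1$ otherwise.

**Proposition 1.** Suppose that a Markov schedule satisfies $\tau_{i,k+1}\in\{0,\tau_{i,k}+1\}$, so that each stored gradient is either kept or recomputed at the current iterate. Unless all its delays vanish, its threshold is $1$.

In particular, for $m\ge2$ the exponent in [1] cannot be lowered for cyclic order or random reshuffling, even when the noise is unbiased.

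## 5 Random look-back for the cyclic algorithm

By Proposition 1, no finite Markov reordering of the components helps. We change the evaluation point instead. Initialize the table at $x^0$, and at iteration $k$ do the following.

**Step 1.** Take $i\equiv k\pmod m$, and draw $r_k$ uniformly from $\{0,\ldots,m-1\}$, independently of the past.

**Step 2.** Replace entry $i$ of the table by $\nabla f_i(x^{k-r_k})$, and take the proximal step with the sum of the table.

This is an instance of (1) with $\tau=2m-2$. It evaluates one component gradient per iteration and stores the last $m$ iterates.

**Proposition 2.** This schedule has $\beta_{i,k}\equiv m$. Its threshold is therefore $1/2$.

## 6 Conclusion

At a constant stepsize, the noise tolerance of PIAG is governed by how often the expected backlog changes. Our results require bounded delays, so they do not cover SAG with uniform sampling. The counterexamples use constraints, and we do not determine the thresholds for the subclass $g=0$.

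---

## Supplementary materials

### Technical lemmas

In Lemmas 3–5, $F$ is as in Theorem 1.

**Lemma 2.** Let $(\psi_a)$ be a definable family of real functions on subsets of $\mathbb R$, and let $\ell>0$. There is $M$ such that, for every $a$, the function $\psi_a$ is differentiable with $|\psi_a'|\le M|\psi_a|$ outside a subset of its domain of measure less than $\ell$.

*Proof.* Up to finitely many points, the exceptional set is
$$\{t:\ \psi_a\text{ is }C^1\text{ near }t,\ \ |\psi_a'(t)|>M|\psi_a(t)|>0\}.$$
It has at most $N_0$ components, uniformly in $(a,M)$. Suppose the lemma fails. Then for every $M$ one of these sets contains an interval $[t,t+\ell']$, where $\ell'=\ell/(2N_0)$. Choose $a$ and $t$ definably in $M$. The larger of $\psi_a(t+\ell')/\psi_a(t)$ and its reciprocal is a definable function of $M$, and it is at least $e^{M\ell'}$. This contradicts polynomial boundedness. ∎

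**Lemma 3.** Suppose that $F$ has bounded domain, and let $F^*\in\mathbb R$. There are $M,h_0>0$ and $\alpha\in(0,\frac12)$ such that, for each $h\in(0,h_0)$, some $M$-Lipschitz field $v$ on $\operatorname{dom}\partial F$ satisfies
$$\|v(x)\|\le h^\alpha,\qquad|\langle v(x),s\rangle-h|\le M|F(x)-F^*-h|\qquad(s\in\partial F(x)).$$

*Proof.* Call $(h,r,M)$ *good* if, for any $2^n$ pairs $(x_l,s_l)$ with $s_l\in\partial F(x_l)$, there are vectors $v_l$ with
$$\|v_l\|\le r,\quad\|v_l-v_{l'}\|\le M\|x_l-x_{l'}\|,\quad|\langle v_l,s_l\rangle-h|\le M|F(x_l)-F^*-h|.\tag{2}$$
For bad triples, choose definably pairs $(x_l,s_l)(h,r,M)$ for which (2) has no solution. Let $\psi$ range over the coordinates of the $x_l-x_{l'}$ and the functions $F(x_l)-F^*-h$.

Apply Lemma 2 to $t\mapsto\psi(th_1,r,M)$, with parameters $(h_1,r,M)$. This gives $M_0$ with the following property. Whenever all $h\in[h_1,2h_1]$ are bad for $(r,M)$, the inequalities $h|\partial_h\psi|\le M_0|\psi|$ hold together on a subset of that interval of positive measure.

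Fix $r>0$, and suppose that $(h,r,M_0)$ is bad for all small $h$. Each coordinate of $h\partial_hx_l$ has a limit in $[-\infty,\infty]$ as $h\downarrow0$. The limit is zero because $x_l$ is bounded. By Fact 2, the vectors $v_l=h\partial_hx_l$ then solve (2) for some small $h$, a contradiction.

By o-minimality, $(h,r,M_0)$ is therefore good for all small $h$. So the definable function $r(h)=\inf\{r:(h,r,M_0)\text{ is good}\}$ tends to zero. Either it vanishes near zero, or polynomial boundedness applies to its inverse. In both cases $r(h)<h^\alpha$ for some $\alpha\in(0,\frac12)$ and all small $h$. Now apply Fact 3 to the graph of $\partial F$, with the pseudometric $\|x-x'\|$. ∎

For the next lemma, consider the definable family
$$U_a(x)=\frac{F(x_0+Rx)-c_0}{A},\qquad a=(x_0,R,c_0,A),\quad R,A>0.$$
Call $(w,\omega)\in\mathbb R^n\times\mathbb R$ *$M$-admissible for $U_a$ at $q=(z,c)$* if, for any $2^n$ pairs with $s_l\in\partial U_a(x_l)$, there are $v_l$ with
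$$\|v_l-v_{l'}\|\le M\|x_l-x_{l'}\|,\quad\|v_l-w\|\le M\|x_l-z\|,\quad|\langle v_l,s_l\rangle-\omega|\le M|U_a(x_l)-c|.\tag{3}$$
In that case Fact 3 gives a $C_nM$-Lipschitz field that satisfies the last two inequalities on the whole graph of $\partial U_a$.

Fix a sequence $(a_r)$ and a free ultrafilter $\mathcal U$. Let $\mathcal T(q)$ consist of the vectors that, for some $M$, are $M$-admissible for $U_{a_r}$ at $q$ for $\mathcal U$-almost all $r$. Solutions of (3) can be added and scaled, so $\mathcal T(q)$ is a linear space. By Fact 4, applied to the variables $(q,w,\omega,M)$, the graph of $\mathcal T$ is definable.

**Lemma 4.** There is a finite partition of $\mathbb R^{n+1}$ into $C^1$ cells $\Sigma$ such that the tangent space $T_q\Sigma$ lies in $\mathcal T(q)$ for all $q\in\Sigma$.

*Proof.* We first show that every definable $C^1$ curve $q(t)=(z(t),c(t))$, $t\in[0,1]$, has a point where $\dot q(t)\in\mathcal T(q(t))$.

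Let $\mathcal B(a,M)$ be the set of $t$ at which $\dot q(t)$ is not $M$-admissible for $U_a$ at $q(t)$. It has at most $N_0$ components, uniformly in $(a,M)$. On it, choose definably pairs $(x_l,s_l)(t,a,M)$ for which (3) has no solution. Apply Lemma 2 to the coordinates of $x_l-x_{l'}$ and $x_l-z$, and to $U_a(x_l)-c$. We obtain $M_0$, independent of $(a,M)$, such that all these functions satisfy $|\dot\psi|\le M_0|\psi|$ outside a set of measure less than $1/N_0$.

Take $M=M_0$. Wherever these bounds and Fact 2 hold, $v_l=\dot x_l$ solves (3), which is impossible on $\mathcal B(a,M_0)$. Hence $\mathcal B(a,M_0)$ has measure less than $1/N_0$. It therefore misses one of the points $0,1/N_0,\ldots,1$. One of these points is missed for $\mathcal U$-almost all $a_r$, which proves the claim.

Now take a cell of dimension $d\ge1$, parametrized by a definable $C^1$ embedding $\phi$ of an open subset of $\mathbb R^d$. By the claim, each definable set $\{u:\partial_j\phi(u)\notin\mathcal T(\phi(u))\}$ has empty interior. By linearity, the required inclusion holds off a definable subset of dimension less than $d$. Partition the good part into cells, which inherit the inclusion, and treat the rest by induction on dimension. Points need no treatment. ∎

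**Lemma 5.** Let $\delta\in(0,1)$. Suppose that a $(\Lambda,B,\varepsilon)$-path satisfies $D_{kj}\le\Theta(j-k)^\delta$ for all $k<j$, where $\Theta\ge B\varepsilon$. Put $W_{kj}=H_k-H_j+3\Theta(j-k)^\delta$. Then
$$\|x^j-x^k\|^2+\|Z_{kj}\|^2\le C(j-k)W_{kj}.\tag{4}$$
If $v$ is $M$-Lipschitz and $|\langle v(x^l),s^l\rangle-\omega|\le M|F(x^l)-c|$ along the path, then
$$|\langle v(x^k),Z_{kj}\rangle-\omega(j-k)|\le CM(j-k)\big(W_{kj}+|H_k-c|\big).\tag{5}$$
The constant $C$ depends only on $\Lambda$ and $\delta$.

*Proof.* Let $T=j-k$. On $[k,j]$, the value of $H$ can rise by at most $\Theta T^\delta$. Hence $W_{kj}\ge2\Theta T^\delta$, and
$$V_{l,l+1}\le W_{kj},\qquad|H_{l+1}-H_k|\le W_{kj}\qquad(k\le l<j).\tag{6}$$

The hypothesis gives $\|x^j-x^k\|^2\le2\Lambda TW_{kj}$. If $T\le B$, then $V_{kj}\le W_{kj}$, and (P1) gives $\|Z_{kj}\|^2\le\Lambda TW_{kj}$. If $T>B$, then $BV_{kj}\le BW_{kj}+\Theta T\le2TW_{kj}$, and we use (P2). This proves (4).

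Next put $I_{kj}=\sum_{l=k}^{j-1}\langle v(x^{l+1})-v(x^k),s^{l+1}\rangle$. For $k<l<j$,
$$I_{kj}=I_{kl}+I_{lj}+\langle v(x^l)-v(x^k),Z_{lj}\rangle.$$
Since $W_{kl}+W_{lj}\le\frac52W_{kj}$, (4) bounds the last term in absolute value by $CMTW_{kj}$. It also gives $|I_{l,l+1}|\le CMW_{l,l+1}$.

Bisect $[k,j]$ as evenly as possible, and repeat until only unit intervals remain. The intervals $J$ of depth $d$ have length at most $2^{1-d}T$. Together with the unit intervals left from earlier depths, they tile $[k,j]$ with at most $2^d$ pieces. All $W_J$ are nonnegative, so concavity gives
$$\sum_{J\text{ of depth }d}W_J\le H_k-H_j+3\Theta\,2^{d(1-\delta)}T^\delta\le\tfrac52\,2^{d(1-\delta)}W_{kj}.$$
Therefore $|I_{kj}|\le CMTW_{kj}\sum_{d\ge0}2^{-d\delta}$.

Finally, (P1) and (6) give $|F(x^{l+1})-c|\le(\Lambda+1)W_{kj}+|H_k-c|$. Summing the hypothesis on $v$ and subtracting $I_{kj}$ proves (5). ∎

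### Proof of Lemma 1

*The noise.* Split $\sum_{l=k}^{j-1}e^l$ into $\tau+1$ martingales, according to $l$ modulo $\tau+1$. For $k\ge K$, Burkholder's inequality bounds its $p$-th moment by $C_p(j-k)^{p/2}K^{-\eta p}$. Take $p$ large, and use Markov's inequality, a union bound and the Borel–Cantelli lemma. Almost surely, for large $K$,
$$\Big\|\sum_{l=k}^{j-1}e^l\Big\|^2\le(j-k)\varepsilon_0\quad(K\le k<j\le2K),\qquad\varepsilon_0:=K^{-2\eta'}.\tag{7}$$

*Property (P1).* Comparing $x^{k+1}$ with $x^k$ in the proximal problem gives $g(x^{k+1})+\frac12\|\Delta^k\|^2+\langle v^k,\Delta^k\rangle\le g(x^k)$. Adding the descent lemma for $f$ yields
$$F(x^{k+1})-F(x^k)\le-\frac{1-(\tau+1)L}2\|\Delta^k\|^2+\frac L2\sum_{d=k-\tau}^{k-1}\|\Delta^d\|^2+\|e^k\|\|\Delta^k\|.$$
Let $Q_k=\sum_{d=k-\tau}^k\|\Delta^d\|^2$ and $4a=\min\{1-(2\tau+1)L',\,L'-L\}$. Then
$$H_{k+1}-H_k\le-aQ_k+\frac{\|e^k\|^2}{4a}.$$
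For any $\varepsilon\ge(1+\frac1{4a})\varepsilon_0$, it follows that
$$V_{kj}\ge a\sum_{l=k}^{j-1}Q_l+(j-k)\varepsilon_0.\tag{8}$$
Put $G_i^d=\nabla f_i(x^{d+1})-\nabla f_i(x^d)$. Then
$$s^{l+1}=-\Delta^l-e^l+\sum_i\sum_{d=l-\tau_{i,l}}^lG_i^d.\tag{9}$$
So the left side of (P1) is at most $C(Q_k+\varepsilon_0)$, and (P1) follows from (8).

*Property (P2).* Let $(\beta_i)$ be the constant expected backlog, and set $\Phi=\mathrm{id}-\sum_i\beta_i\nabla f_i$. Since $\sum_i\beta_iL_i\le(\tau+1)L<1$, this map is Lipschitz and strongly monotone with fixed constants.

Sum (9) over $k\le l<j$. The coefficient of $G_i^d$ is $b_{i,d}\mathbf 1_{\{k\le d<j\}}$, except possibly for $d\in[k-\tau,k)\cup[j-\tau,j)$, where it differs by at most $\tau+1$. Hence
$$Z_{kj}+\Phi(x^j)-\Phi(x^k)=-\sum_{l=k}^{j-1}e^l+\mathcal M_{kj}+O\big(\sqrt{Q_k}+\sqrt{Q_{j-1}}\big),$$
where $\mathcal M_{kj}=\sum_{l=k}^{j-1}\sum_i(b_{i,l}-\beta_{i,l})G_i^l$.

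The $l$-th term of $\mathcal M_{kj}$ is $\mathcal G_{l+\tau}$-measurable and has mean zero given $\mathcal G_l$. Its norm is at most the $\mathcal G_l$-measurable number $\|\Delta^l\|$. Let $\mathcal M'$ be one coordinate of the sum over one residue class modulo $\tau+1$. The Azuma–Hoeffding exponential supermartingale gives, for $R>0$,
$$\mathbb P\Big(|\mathcal M'|^2\ge10R\log K,\ \ \sum_{l=k}^{j-1}\|\Delta^l\|^2\le R\Big)\le2K^{-5}.$$
Take a union bound over all $K\le k<j\le2K$, all coordinates and classes, and all $R=2^r\varepsilon_0\le2K^2$ with integer $r\ge0$. Bounded iterates satisfy $\sum_l\|\Delta^l\|^2\le K^2$ for large $K$. By the Borel–Cantelli lemma, for large $K$,
$$\|\mathcal M_{kj}\|^2\le C\log K\Big(\varepsilon_0+\sum_{l=k}^{j-1}\|\Delta^l\|^2\Big).$$
Together with (7) and (8), this proves (P2). ∎

### Proof of Theorem 1

*Step 1: rescaling.* Suppose the theorem fails. Then there is a sequence of paths for which $\Theta=\max_{k<j}D_{kj}/(j-k)^\delta$ satisfies $\Theta/(B\varepsilon)\to\infty$. We suppress the index of this sequence. Cut and relabel each path so that it runs from $0$ to $N$ and the maximum is attained at $(0,N)$.

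By (P1) and the Cauchy–Schwarz inequality, $\Theta\le D_{0N}\le N\varepsilon$. Hence $N/B\to\infty$. Put
$$A=\Theta N^\delta+\|x^N-x^0\|^2/N.$$
Lemma 5 applies, with $W_{0N}\le2A$. For all $k<j$ we have $W_{kj}\le W_{0N}+2\Theta N^\delta\le4A$, and so
$$BV_{kj}\le B(4A+N\varepsilon)=o(AN).\tag{10}$$

Take limits along a free ultrafilter $\mathcal U$. For $t\in[0,1]$ and $k=\lfloor tN\rfloor$, define
$$X(t)=\lim\frac{x^k-x^0}{\sqrt{AN}},\qquad Z(t)=\lim\frac{Z_{0k}}{\sqrt{AN}},\qquad E(t)=\lim\frac{H_k-H_0}{A}.$$
By (4) and (6), these functions are bounded and $X$ is continuous. Let $\kappa=\lim\Theta N^\delta/A$. Then $\kappa+\|X(1)\|^2=1$, and the identity $D_{0N}=\Theta N^\delta$ gives
$$E(1)+\frac{\|X(1)\|^2}{\Lambda}=\kappa+\frac{\|X(1)\|^2}{2\Lambda}>0.\tag{11}$$
We will show that the left side is nonpositive.

*Step 2: properties of the limit.* Write $\Delta X,\Delta Z,\Delta E,\Delta t$ for increments from $t$ to $t'>t$. The definition of $\Theta$, together with (P2) and (10), gives
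$$\Delta E\le(\Delta t)^\delta,\qquad\|\Delta Z\|\le\Lambda\|\Delta X\|,\qquad\langle\Delta X,\Delta Z\rangle\le-\|\Delta X\|^2/\Lambda.\tag{12}$$
By the first inequality, $E$ has one-sided limits and no upward jumps. In particular, it has at most countably many discontinuities.

Apply Lemma 4 with the parameters $a=(x^0,\sqrt{AN},H_0,A)$, and put $q(t)=(X(t),E(t))$. Let $(w,\omega)\in\mathcal T(q(t))$, and let $\tilde v$ be the field provided by (3) and Fact 3. The field
$$v(x)=\sqrt{AN}\,\tilde v\big((x-x^0)/\sqrt{AN}\big)$$
has the same Lipschitz constant. It satisfies $|\langle v(x),s\rangle-A\omega|\le M|F(x)-H_0-AE(t)|$ for $s\in\partial F(x)$, and $v(x^{\lfloor tN\rfloor})/\sqrt{AN}\to w$. Dividing (5) by $AN$ and taking limits gives
$$|\langle w,\Delta Z\rangle-\omega\Delta t|\le CM\,\Delta t\,\big(|\Delta E|+(\Delta t)^\delta\big).$$
Suppose that $E$ is continuous at $t$, and let $\Sigma$ be the cell containing $q(t)$. Applying the last bound to a basis of $T_{q(t)}\Sigma$, we find that, as $t'\downarrow t$,
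$$\langle w,\Delta Z\rangle=\omega\Delta t+o(\Delta t)\,\|(w,\omega)\|\quad\text{uniformly for }(w,\omega)\in T_{q(t)}\Sigma.\tag{13}$$

*Step 3: a local estimate.* A subset of $\mathbb R$ has at most countably many points that are isolated from the right. So for all but countably many $t\in[0,1)$, the function $E$ is continuous at $t$ and there are times $t'\downarrow t$ with $q(t')$ in the same cell $\Sigma$ as $q(t)$. Fix such a $t$ and such times.

The cell $\Sigma$ cannot be a band, since $(w,\omega)=(0,1)$ would contradict (13). It is therefore the graph of a $C^1$ function. Consequently $(\Delta X,\Delta E)=(w,\omega)+o(\|\Delta X\|)$ for a tangent vector $(w,\omega)$ of norm $O(\|\Delta X\|)$. By (12) and (13),
$$\Delta E\,\Delta t\le-\big(\Lambda^{-1}-o(1)\big)\|\Delta X\|^2+o(\|\Delta X\|\Delta t).$$
For fixed $\mu\ge0$, completing the square gives
$$\Delta E+\mu\|\Delta X\|\le\big(\Lambda\mu^2/4+o(1)\big)\Delta t.\tag{14}$$

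*Step 4: integration.* For $\epsilon>0$, let $G(t)=E(t)+\mu\|X(t)\|-(\Lambda\mu^2/4+\epsilon)t$. Suppose that $G(1)>0=G(0)$. Choose $y\in(0,G(1))$ that is not a value of $G$ on the countable exceptional set, and let $t=\sup\{t':G(t')\le y\}$. Since $G$ has no upward jumps, $G(t)=y$ and $t<1$. But $G>y$ on $(t,1]$, which contradicts (14).

Hence $E(1)+\mu\|X(1)\|\le\Lambda\mu^2/4$. The choice $\mu=2\|X(1)\|/\Lambda$ contradicts (11). ∎

### Proof of Theorem 2

Fix a bounded trajectory on which $S(K)=O(K^\rho)$ and Lemma 1 holds for all rational $\eta'<\eta$. Add to $F$ the indicator of a closed ball that contains the closure of the trajectory in its interior. Then $F$ is definable with bounded domain, and nothing changes near the iterates.

Fix $0<\lambda<2\eta-\rho$. Choose a rational $\eta'<\eta$ and $\delta\in(0,1)$ with $\lambda<2\eta'-\rho-\delta$.

*Step 1: almost descent.* Let $K$ be large and $K<K'\le2K$. Cut $[K,K']$ at the changes of the expected backlog into $O(K^\rho)$ intervals $J$. By Lemma 1 and Theorem 1, Lemma 5 applies on each of them with $\Theta=CK^{-2\eta'}\log K$. Moreover, $3\Theta\sum_J|J|^\delta\le K^{-\lambda}$.

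The Cauchy–Schwarz inequality gives $D_{kj}\le D_{kl}+D_{lj}$ for $k<l<j$. Thus
$$D_{kj}\le K^{-\lambda}\qquad(K\le k<j\le2K).\tag{15}$$
Chaining dyadic windows gives $H_j\le H_k+Ck^{-\lambda}$ for all large $k$ and all $j>k$. Since $H_k$ is bounded below, it converges to some $F^*$, and
$$H_k-F^*\ge-Ck^{-\lambda}.$$
Take $\alpha$ and $h_0$ from Lemma 3, define $1+\nu=1/(1-2\alpha)$, and assume from now on that $\lambda<1+\nu$.

*Step 2: forced descent.* Suppose that $h=H_K-F^*\in(0,h_0)$. Put $T=K'-K$ and $W=H_K-H_{K'}+2K^{-\lambda}$. Then $\sum_JW_J\le W$, and $|H_k-H_K|\le W$ on $[K,K']$ by (15).

Apply (5) on each $J$ to the field of Lemma 3, with $\omega=h$ and $c=H_K$. Summing over $J$, and using (4) and the Cauchy–Schwarz inequality, gives
$$hT\le h^\alpha\sum_J\|Z_J\|+CTW\le Ch^\alpha\sqrt{TW}+CTW.$$
Hence, for a constant $\kappa\in(0,1]$ independent of $K$ and $K'$,
$$H_K-H_{K'}+2K^{-\lambda}\ge\kappa\min\{h,\ Th^{2-2\alpha}\}.\tag{16}$$

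*Step 3: the rate.* Choose $\theta\in(0,1]$ with $(1+\theta)^\lambda(1-\kappa/2)\le1$. Starting from a large $K_0$, define
$$K_{r+1}=\lfloor(1+\theta)K_r\rfloor,\qquad u_r=K_r^\lambda(H_{K_r}-F^*).$$

Suppose that $u_r\ge4/\kappa$. Since $\lambda(1-2\alpha)<1$, the minimum in (16) on $[K_r,K_{r+1}]$ equals $h$. Then $H_{K_{r+1}}-F^*\le(1-\kappa/2)h$, so $u_{r+1}\le u_r$. If instead $u_r<4/\kappa$, then (15) gives $u_{r+1}\le2^\lambda(4/\kappa+1)$.

So $(u_r)$ is bounded above. With Step 1, this gives $|H_k-F^*|=O(k^{-\lambda})$. Part (a) now follows from (P1), which also shows that $s^k\to0$.

*Step 4: the iterates.* If $\eta>(1+\rho)/2$, we may take $\lambda>1$. By (15) and Step 3,
$$\|x^j-x^k\|^2=O(k^{1-\lambda})\qquad(k<j\le2k).$$
Summing over dyadic windows gives convergence to some $x^*$ at the stated rate.

Compare $x^{k+1}$ with $x^*$ in the proximal problem. Since $(v^k)$ is bounded, we get $\limsup_k g(x^k)\le g(x^*)$. Lower semicontinuity then gives $F(x^k)\to F(x^*)$. As $s^k\to0$, we conclude that $0\in\partial F(x^*)$. ∎

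### Proof of Theorem 3

*The problem.* Write $x=(u,y)$ and $b_k=b_{i,k}$. Let $c=L/2\le\frac12$, let $\lambda\ge1$ be large, and put $\theta=1/(1+\lambda)$. Take $x^0=0$ and
$$f_i=cuy-\frac{c^2}{2\lambda}u^2,\qquad g=\frac\lambda2\Big(y-\frac c\lambda u\Big)^2+\iota_{[-1,1]\times[0,\infty)},$$
with all other components zero. Then $\nabla f_i$ is $L$-Lipschitz, and $F=\frac\lambda2y^2$ on its domain.

*The noise.* Let $I_r=[2^{r^2},2^{(r+1)^2})$. Put $\varsigma_k=(-1)^r$ for $k\in I_r$, and $\varsigma_0=1$. Let $\xi_k$ be independent fair signs, independent of $\mathcal S_\infty$, and take $\mathcal G_k=\mathcal S_k\vee\sigma(\xi_0,\ldots,\xi_k)$. Set
$$\sigma_k=\frac1{k+2\tau+2},\qquad\chi_k=\mathbf 1_{\{\varsigma_kd_k>0\}},\qquad e^k=(0,-\sigma_k\chi_k\xi_k).$$

*The dynamics.* Put $\hat u^k=u^{k+1}-u^{k-\tau_{i,k}}$, and define $\hat y^k$ in the same way. With $P$ the projection onto $[-1,1]$, the optimality conditions read
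$$u^{k+1}=P(u^k+w_k),\quad w_k=c\hat y^k-\frac{c^2}\lambda\hat u^k,\qquad y^{k+1}=\theta\,(y^k+c\hat u^k+\sigma_k\chi_k\xi_k)_+.$$
Let $Y$ and $U$ be the maxima of $y^{j+1}/\sigma_j$ and $|u^{j+1}-u^j|/\sigma_j$ over $0\le j\le k$. Since $\sigma_{j-\tau-1}\le2\sigma_j$ and $c^2/\lambda\le\theta$,
$$U\le Y+2(\tau+1)\theta U,\qquad Y\le\theta\big(2Y+(\tau+1)U+1\big).$$
For small $\theta$, this gives $Y\le2\theta$ and $U\le4\theta$. So the iterates are bounded, and
$$y^{k+1}=\theta\sigma_k\big(a_k+O(\theta)\big),\qquad a_k=\chi_k(1+\xi_k)/2.$$

*The drift.* For any interval $I$, the definition of the backlog and summation by parts give
$$\sum_I\hat y^k=\sum_Ib_k(y^{k+1}-y^k)+O(1)=\sum_I(b_k-b_{k+1})y^{k+1}+O(1).$$
Therefore
$$\sum_Iw_k=c\theta\sum_I\sigma_ka_k(b_k-b_{k+1})+O\Big(\theta^2\sum_I\sigma_k\Big)+O(1),\tag{17}$$
with constants that depend only on $\tau$.

Each of the series
$$\sum\sigma_ka_k(b_k-b_{k+1}-d_k),\qquad\sum\sigma_k(b_k-b_{k+1}-d_k),\qquad\sum\sigma_k\chi_k\xi_kd_k$$
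is a sum of finitely many $L^2$-bounded martingales, so it converges almost surely. Dirichlet's test shows that $\sum\sigma_k(b_k-b_{k+1})$ converges, and hence so does $\sum\sigma_kd_k$. Since $\chi_kd_k=(d_k+\varsigma_k|d_k|)/2$, we obtain, almost surely and uniformly in $I$,
$$\sum_I\sigma_ka_k(b_k-b_{k+1})=\frac14\sum_I\varsigma_k\sigma_k|d_k|+O(1).$$

The hypothesis and summation by parts give $\sum_{I_r}\sigma_k|d_k|\ge\frac{d_*}2\sum_{I_r}\sigma_k-O(1)$. If $\theta$ is small enough, (17) now yields
$$(-1)^r\sum_{I_r}w_k\ge\Big(\frac{c\theta d_*}8-C\theta^2\Big)\sum_{I_r}\sigma_k-O(1)\longrightarrow\infty.$$
Whenever $u^{k+1}<1$, we have $u^{k+1}\ge u^k+w_k$. So $u$ must reach $1$ during every late even epoch $I_r$. In the same way, it reaches $-1$ during every late odd epoch. ∎

### Proof of Theorem 4

By Theorem 2, it suffices to give a counterexample at $\eta=(1+\rho)/2$. Let $r=1/\rho$, $c=L/2$, $x^0=0$, and
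$$f_1=cuy=-f_2,\qquad g=\frac{|y|^{r+1}}{r+1}+\iota_{[-1,1]\times[0,\infty)}.$$
We use the sequences $\varsigma$ and $\xi$ from the preceding proof. Put $\ell_t=\lceil t^{r-1}\rceil$. Round $t=1,2,\ldots$ consists of:

1. $\ell_t$ steps without delay, with $e^k=\big(0,-\xi_k/(t\sqrt{\ell_t})\big)$;
2. one step without delay or noise;
3. $\ell_t$ steps without noise, with delays $(1,0)$ if $\varsigma_t=1$ and $(0,1)$ if $\varsigma_t=-1$.

In round $t$, the index $k$ is of order $t^r$. Hence $\|e^k\|=O(k^{-(1+\rho)/2})$. Also $b_{i,k}=1+\tau_{i,k+1}$, so the backlog vector changes twice per round and $S(K)=O(K^\rho)$.

In steps without delay, $u$ is fixed and $y^{k+1}+(y^{k+1})^r=(y^k-e^k_2)_+$. In delayed steps,
$$u^{k+1}=P\big(u^k+\varsigma_tc(y^k-y^{k-1})\big),\qquad y^{k+1}+(y^{k+1})^r=\big(y^k+\varsigma_tc(u^k-u^{k-1})\big)_+.$$
By induction from the middle step, every noiseless step satisfies
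$$\varsigma_t(u^{k+1}-u^k)\le0,\qquad y^{k+1}\le y^k-(y^{k+1})^r.\tag{18}$$
These relations also give $0\le y^k\le1$. Unless it reaches an endpoint, $u$ moves during round $t$ in the direction $-\varsigma_t$, by $c$ times the drop of $y$ over the first $\ell_t$ noiseless steps.

Let $A_t$ be the event that, for every $j\le\ell_t$, the sum of the first $j$ signs of round $t$, divided by $\sqrt{\ell_t}$, lies within $1/16$ of $j/\ell_t$. These events are independent. By Donsker's theorem, $\liminf_t\mathbb P(A_t)>0$.

A noisy step that ends with $y^{k+1}<1/(4t)$ satisfies
$$y^{k+1}\ge y^k+\frac{\xi_k}{t\sqrt{\ell_t}}-\frac1{2t\ell_t}.$$
On $A_t$, not all noisy steps can end below $1/(4t)$, since the last would then end at $7/(16t)$ or above. After the last noisy step that ends with $y\ge1/(4t)$, the variable $y$ loses at most $1/(8t)$. So the noisy part ends with $y\ge1/(8t)$.

Over the next $\ell_t$ steps, either $y$ falls below $1/(16t)$, or (18) lowers it by at least $\ell_t(16t)^{-r}$. In both cases it drops by at least $16^{-r}/t$.

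The series $\sum_t(\mathbf 1_{A_t}-\mathbb P(A_t))/t$ converges almost surely, so $\sum_{t\in I_j}\mathbf 1_{A_t}/t\to\infty$ as $j\to\infty$. The direction $-\varsigma_t$ is constant for $t\in I_j$ and alternates with $j$. Hence $u$ reaches both endpoints infinitely often. ∎

### Proof of Theorem 5

A balanced schedule has threshold $1/2$, by Theorem 2 with $\rho=0$ and the first example of Section 4.1.

In general, $\beta_{i,k}=\beta_i(\vartheta_k)$ for a function $\beta_i$ on the state space. Then $d_k=(\beta_i-\mathsf P\beta_i)(\vartheta_k)$, where $\mathsf P$ is the transition matrix. If the schedule is not balanced, some $\beta_i$ is not constant. Harmonic functions of a finite irreducible chain are constant, so $\beta_i-\mathsf P\beta_i\ne0$. The ergodic theorem then gives the hypothesis of Theorem 3, and the threshold is at least $1$. Theorem 2 with $\rho=1$ gives equality. ∎

### Proof of Proposition 1

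For such a schedule, $b_{i,k}=1+b_{i,k+1}\mathbf 1_{\{\tau_{i,k+1}>0\}}$. If the expected backlog is a constant $\beta_i$, conditioning gives
$$\mathbb P(\tau_{i,k+1}>0\mid\mathcal S_k)=1-1/\beta_i.$$
If $\beta_i>1$, component $i$ is skipped $\tau+1$ times in a row with positive probability, which violates the delay bound. So a balanced schedule of this kind has no delays. The result follows from Theorem 5. ∎

### Proof of Proposition 2

Suppose that component $i$ is next refreshed at iteration $k+t$, where $1\le t\le m$. The iterations $k,\ldots,k+t-1$ count towards $b_{i,k}$. The next $m$ iterations count exactly when $r_{k+t}\ge t$, which has conditional probability $(m-t)/m$. No later iteration counts. Hence $\beta_{i,k}=t+(m-t)=m$. The threshold follows from Theorem 2 and the first example of Section 4.1. ∎
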